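# Learning Measurement Classes with Optimal Sample Complexity and Square-Root Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract—** Heidari, Padakandla and Szpankowski bound the sample complexity of a finite class of quantum measurements by a sum with one term for each block of a compatible partition. We remove the number of blocks from the sample complexity. It reappears, under a square root, only in the number of times the measurement circuits are run. Consider a class of $m$ predictors in $t$ blocks, with a loss in $[0,1]$. We give an explicit agnostic PAC learner that uses $O(\epsilon^{-2}\log(m/\delta))$ samples and $\epsilon^{-2}\sqrt t\,\mathrm{polylog}(m/\delta)$ queries. When each predictor is its own block, $\epsilon^{-1}\sqrt m\,\mathrm{polylog}(m/\delta)$ queries suffice. The learner acts jointly on many samples and needs coherent access to the circuits and their inverses. Neither bound depends on the dimension. In the worst case the sample bound is optimal up to a constant. Up to the polylogarithmic factor, the dependence on $t$ and the whole of the second query bound are also optimal.

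## I. INTRODUCTION

A classical learner can evaluate every hypothesis on the same training set. This is why $O(\epsilon^{-2}\log(m/\delta))$ samples suffice to compete with the best of $m$ hypotheses. When features are quantum states and hypotheses are measurements, evaluating one hypothesis changes the data seen by the next.

Heidari, Padakandla and Szpankowski [1] formulated this learning problem. They partition the class into mutually compatible blocks $\mathcal C_1,\dots,\mathcal C_t$, give each block its own samples, and apply empirical risk minimization (ERM). Their Theorem 1 states that the sample complexity is at most the infimum, over such partitions, of

$$\sum_{j=1}^t\left\lceil\frac{\log(|\mathcal C_j|/\delta)}{\epsilon^2}\right\rceil .\tag{1}$$

If no two predictors are compatible, both the number of samples and the number of measurements performed grow linearly in $m$.

We reduce both costs with one algorithm (Thm. 1). It uses $O(\epsilon^{-2}\log(m/\delta))$ samples for every partition. The number of times it runs the block measurements is proportional to $\sqrt t$, up to logarithms. Neither rate can be improved in the worst case (Thm. 2), so the two resources need not be traded against each other. In exchange, the learner must keep samples in quantum memory and run the measurement circuits in superposition and in reverse. It returns one good predictor and does not estimate all $m$ risks.

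The proof has two parts. In Sec. III-A we build a soft version of ERM that changes little in operator norm when a piece of data is removed. This stability does the work that compatibility does in [1], and it gives a constant success probability. Independent repetition would multiply the sample size by $\log(1/\delta)$. In Sec. III-B we avoid this by amplifying the rule on the data it has already used. Between amplification steps we mix in a little fresh data by a random permutation, which keeps the disturbance under control.

We close with earlier work, quoting bounds at constant confidence unless $\delta$ is shown. Single-sample learners are analyzed through joint measurability in [2] and through shadow norms in [3]. Das and Magner [4] separate single-sample from joint learners. General bounds come from shadow tomography [5]. The threshold search of Bădescu and O'Donnell [6] uses $O(\epsilon^{-2}\log^2m)$ copies and tests the candidates one by one. Chen, O'Donnell, Pelecanos and Wright [7] obtain $O(\epsilon^{-3}\log m\sqrt{\log d})$ in dimension $d$. Jeronimo, Huang and Liu [8] and Grewal, Pelecanos, Spilecki, Tang and Wright [9] obtain $O(\epsilon^{-2}\log m\log(m/\delta))$. The bias estimate in [8, Sec. 4] can also be used to select one predictor from $O(\epsilon^{-2}\log m)$ samples. However, the measurements of [8], [9] come from a minimax theorem and carry no circuit bound. Matching their sample bound in polynomial time is posed as a problem in [10].

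The closest algorithmic result is the two-phase search of van Apeldoorn and Gilyén [12], which builds on the fast OR lemma of Brandão et al. [11]. At constant accuracy it makes $\tilde O(\sqrt m)$ queries and uses $O(\log^4m)$ copies. Thm. 1 keeps the square root and brings the number of copies down to the optimum.

Several ingredients are borrowed. Exponential weights and the passage from stability to generalization are classical [13], [14]. Our normalization is a discrete form of the integral pretty good measurement used in [8], [9], applied here to functions of the observables instead of to a prior on states. The amplification step is Grover's fixed-point search [15]. Alternating amplification with verification goes back to Høyer, Mosca and de Wolf [16], and sampling from entangled populations is treated in [17].

### A. Preliminaries

Hilbert spaces are finite dimensional, and $\|\cdot\|$ is the vector or operator norm. For a condition on commuting Hermitian operators, $[\text{condition}]$ is the corresponding spectral projector. A vector is *symmetric* on a set of tensor factors if every permutation of those factors fixes it. All implied constants are universal, and we do not optimize them.

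A unitary circuit *encodes* a contraction $A$ if $A$ results from starting its workspace in $|0\rangle$ and projecting a designated part of the workspace onto $|0\rangle$ at the end. Uses of a circuit include inverse and controlled uses. We need three published facts.

**Fact 1** ([18]). The mean of $k$ values in $[0,1]$, drawn independently or without replacement, exceeds its expectation by $a$ or more with probability at most $e^{-2ka^2}$. The same holds for downward deviations.

**Fact 2** ([19, Cor. 18, Thm. 30, Lem. 25]). Let a circuit encode $A$, and let $0<a,\xi<1/2$.

(a) If $p(x)=xq(x^2)$ is a real polynomial with $|p|\le1$ on $[-1,1]$, then $Aq(A^*A)$ can be encoded with $O(\deg p)$ uses. Only the rotation angles between uses depend on $p$, so several polynomials can be applied in superposition at the cost of the largest degree.

(b) If $\Gamma>1$ and $\Gamma\|A\|\le1-a$, an operator within $\xi$ of $\Gamma A$ can be encoded with $O((\Gamma/a)\log(\Gamma/\xi))$ uses.

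(c) There is a real odd polynomial of degree $O(a^{-1}\log(1/\xi))$ that is bounded by $1$ on $[-1,1]$ and is within $\xi$ of $\mathrm{sign}(x)$ for $a\le|x|\le1$.

**Fact 3** ([20, Thm. 8.2]). Let $h$ be analytic and bounded by $B$ inside the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho>1$. Its Chebyshev truncation of degree $D$ has error at most $2B\varrho^{-D}/(\varrho-1)$ on $[-1,1]$.

## II. MODEL FORMULATION AND PROBLEM STATEMENT

We use the model of [1]. The label set $\mathcal Y$ is finite, and the loss is $l:\mathcal Y^2\to[0,1]$. A training sample is a copy of an unknown state

$$\rho=\sum_{x,y}p_{XY}(x,y)\,\rho_x\otimes|y\rangle\langle y|$$

on $\mathcal H_X\otimes\mathcal H_Y$. A concept class $\mathcal C$ is a list of $m\ge2$ POVMs $\mathcal M_i=\{M_{i,\hat y}:\hat y\in\mathcal Y\}$ on $\mathcal H_X$. The risk of predictor $i$ is

$$\ell_i=\mathrm{tr}(L_i\rho),\qquad L_i=\sum_{y,\hat y}l(y,\hat y)\,M_{i,\hat y}\otimes|y\rangle\langle y| ,\qquad 0\le L_i\le I.$$

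**Defn 1.** An algorithm *$(\epsilon,\delta)$-learns* $\mathcal C$ from $n$ samples if, for every $\rho$, on input $\rho^{\otimes n}$ it returns an index $i$ with $\ell_i\le\min_{i'}\ell_{i'}+\epsilon$ with probability at least $1-\delta$.

**Defn 2.** A *compatible partition* divides $\mathcal C$ into blocks $\mathcal C_1,\dots,\mathcal C_t$. Block $j$ has a POVM $\{P_{j,z}\}_z$, and each $i\in\mathcal C_j$ has a known stochastic matrix $\alpha_i$ with $M_{i,\hat y}=\sum_z\alpha_i(\hat y|z)P_{j,z}$. Let $U_j$ be a unitary on one feature and a workspace, such that applying $U_j$ and reading an outcome register performs $\{P_{j,z}\}_z$. A *query* is one use of $\sum_j|j\rangle\langle j|\otimes U_j$.

**Remark 1.** The commuting blocks of [1] satisfy Defn 2. Every class also has the *singleton partition*, in which $t=m$, the block POVMs are the predictors themselves, and each $\alpha_i$ is the identity. Our learner knows the loss, the partition and the matrices $\alpha_i$. It reaches the measurements only through queries.

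**Ex. 1.** Let $\mathcal C$ consist of the classifiers computed by circuits with $G$ gates from a fixed finite gate set, on at most $G$ qubits. Then $\log m=O(G\log G)$. A query for the singleton partition is one run of a universal circuit, and no matrix description of the predictors is needed.

The problem is to $(\epsilon,\delta)$-learn $\mathcal C$ with few samples and few queries at the same time.

## III. A STABLE SELECTION RULE AND ITS AMPLIFICATION

We first treat pass/fail tests with a constant gap. Sec. IV builds such tests from groups of samples. Throughout, $\kappa=10^{-4}$.

**Defn 3.** A *test family* acts on a Hilbert space called a *cell*. It consists of projectors $\Pi_i=Q_j^*J_iQ_j$ for $i\in\mathcal C_j$, where $Q_j$ is unitary and $J_i$ is a known projector, diagonal in the computational basis. The outcome $\Pi_i$ means that predictor $i$ *fails* on the cell. A *call* is one use of $\sum_j|j\rangle\langle j|\otimes Q_j$ on one cell. For a set $S$ of cells, put

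$$Z_i^S=\sum_{s\in S}\Pi_i^{(s)},\qquad z_i^S=Z_i^S/|S|.$$

We omit $S$ when it contains all the cells under discussion. Tests in the same block commute. Tests in different blocks need not.

A *selector* is a unitary circuit on some cells and a workspace started in $|0\rangle$, followed by a measurement of the workspace. It returns an index or the symbol $\bot$. Write $E_i$ for the effect of outcome $i$ on the cells, and $R=I-\sum_iE_i$ for the effect of $\bot$.

**Defn 4.** A selector on $n$ cells is *$(r,g,\tau,\eta)$-good* if the following hold.

- **(C)** For every $i$ and every symmetric unit vector $\phi$ in the range of $[Z_i\le r]$, we have $\langle\phi|R|\phi\rangle\le\eta$.
- **(S)** Add a set $H$ of $g$ further cells. For every symmetric unit vector $\phi$ on all $n+g$ cells, we have $\sum_i\langle\phi|E_i\otimes[z_i^H>\tau]|\phi\rangle\le\eta$.

Both conditions bound a positive operator on a subspace, so they persist when $\phi$ is entangled with other systems. They must cover entangled $\phi$, because amplification feeds the selector states that it has already disturbed.

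### A. Stability in Place of Compatibility

**Lemma 1.** Let $b\ge\kappa^{-2}\ln(m/\kappa^2)$. There is a selector on $b$ cells that is $(\kappa b,g,1/4,1/100)$-good for every $g\ge1$. It makes $O(b\sqrt t\log^2(2t))$ calls.

*Proof.* Put $f(z)=\min\{1,e^{-\kappa(z-\kappa b)}\}$. For $i\in\mathcal C_j$ define

$$F_i=\frac{f(Z_i)}{\max\{1,\sum_{i'\in\mathcal C_j}f(Z_{i'})\}},\qquad V=\sum_i|i\rangle\otimes F_i^{1/2},\qquad F=V^*V=\sum_iF_i .$$

The quotient involves only commuting operators. Each block contributes at most $I$ to $F$, so $F\le tI$.

Let $u_\nu=\kappa(1+\kappa)^\nu$ and $w_\nu=u_\nu-u_{\nu-1}=\kappa u_\nu/(1+\kappa)$. Let $\nu_*$ be the least integer with $u_{\nu_*}\ge t/\kappa$, so that $\nu_*=O(\log 2t)$. Set

$$W=\sum_{\nu=0}^{\nu_*}\sqrt{w_\nu}\;|\nu\rangle\otimes V(F+u_\nu)^{-1}.\tag{2}$$

Then $W^*W=T(F)$, where $T(x)=\sum_\nu w_\nu x/(x+u_\nu)^2$. Comparing this sum with $\int x(x+u)^{-2}du$ gives

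$$\frac1{1+\kappa}\left(\frac x{x+u_0}-\frac x{x+u_{\nu_*+1}}\right)\le T(x)\le1 .\tag{3}$$

In particular $W$ is a contraction. We first analyze the effects $E_i=W^*(|i\rangle\langle i|\otimes I)W$ and then implement them approximately.

*Step 1: condition (C).* Let $P=[Z_i\le\kappa b]$. On the range of $P$ we have $f(Z_i)=1$, so the block of $i$ contributes at least $P$ to $F$. Hence $(F+\kappa)^{-1}\le(P+\kappa)^{-1}$. By (3) and $F\le tI$,

$$R\le2\kappa I+\kappa(F+\kappa)^{-1}.$$

Thus $\langle\phi|R|\phi\rangle\le3\kappa$ for unit $\phi$ in the range of $P$.

*Step 2: the selected predictor rarely fails on the cells used.* On the output space define

$$\Delta_s=\sum_i|i\rangle\langle i|\otimes\Pi_i^{(s)},\qquad B=\sum_i|i\rangle\langle i|\otimes[Z_i>2\kappa b],$$

where $Z_i$ counts failures on the $b$ cells used. We have $\|BV\|^2\le me^{-\kappa^2b}\le\kappa^2$ and $\sum_\nu w_\nu/u_\nu^2\le1/\kappa$. Hence $\|BW\|^2\le\kappa$. For every unit vector $\phi$,

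$$\frac1b\sum_{s=1}^b\|\Delta_sW\phi\|^2\le2\kappa+\|BW\phi\|^2\le3\kappa .\tag{4}$$

*Step 3: stability.* Fix one of the $b$ cells, $s$. Define $V_{-s}$, $F_{-s}$ and $W_{-s}$ as above, with the same function $f$ but with $Z_i-\Pi_i^{(s)}$ in place of $Z_i$. These operators act as the identity on cell $s$.

Restoring cell $s$ multiplies the numerator and the denominator of each $F_i$ by factors in $[e^{-\kappa},1]$. Therefore $V=DV_{-s}$ for a positive operator $D$ with $e^{-\kappa/2}I\le D\le e^{\kappa/2}I$. It follows that $F_{-s}-F=V^*(D^{-1}-D)V_{-s}$. The resolvent identity gives

$$V(F+u)^{-1}=\Big(D+V(F+u)^{-1}V^*(D^{-1}-D)\Big)V_{-s}(F_{-s}+u)^{-1}.$$

Since $\|V(F+u)^{-1}V^*\|\le1$, the large bracket is within $2\kappa$ of $I$ for every $u>0$. The terms of (2) have orthogonal ranges and $\|W_{-s}\|\le1$. Consequently

$$\|W-W_{-s}\|\le2\kappa.\tag{5}$$

*Step 4: condition (S).* Let $\phi$ be a unit vector, symmetric on the $b$ cells together with $H$. By (4), some cell $s$ has $\|\Delta_sW\phi\|^2\le3\kappa$. Take $h\in H$. The swap of $s$ and $h$ fixes $\phi$ and commutes with $W_{-s}$, so $\|\Delta_hW_{-s}\phi\|=\|\Delta_sW_{-s}\phi\|$. Using (5) twice,

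$$\|\Delta_hW\phi\|^2\le(\sqrt{3\kappa}+4\kappa)^2\le4\kappa .$$

Averaging over $h$ gives $\sum_i\langle\phi|E_i\otimes z_i^H|\phi\rangle\le4\kappa$. By Markov's inequality, (S) holds with $\tau=1/4$ and error $16\kappa$.

*Step 5: implementation.* Prepare a uniform superposition of the block indices $j$ and apply $Q_j$ to every cell. The $F_i$ with $i\in\mathcal C_j$ are now known functions of the computational basis. Prepare $\sum_{i\in\mathcal C_j}\sqrt{F_i}\,|i\rangle$, placing the remaining amplitude on a flag. Undo the $Q_j$, and erase $j$ using $i$. This encodes $A=V/\sqrt t$ with $2b$ calls.

With $v=u_\nu/t$ we have

$$\sqrt{u_\nu}\,V(F+u_\nu)^{-1}=\sqrt v\,A(A^*A+v)^{-1}.$$

This applies the odd function $h_v(x)=\sqrt v\,x/(x^2+v)$ to the singular values of $A$. On the real line $|h_v|\le1/2$. Partial fractions give $|h_v(x)|\le2$ when $|\mathrm{Im}\,x|\le\sqrt v/2$.

Put $\Gamma=\sqrt{\kappa(\nu_*+1)/(1+\kappa)}$, so that $4<\Gamma=O(\sqrt{\log 2t})$. Since $v\ge\kappa/t$, Fact 3 gives a real odd polynomial of degree $O(\sqrt t\log 2t)$ within $\kappa/\Gamma$ of $h_v$ on $[-1,1]$. Apply Fact 2(a) in uniform superposition over $\nu$. The result encodes $W'/\Gamma$, where $\|W'-W\|\le\kappa$.

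Now apply Fact 2(b) with factor $(1-2\kappa)\Gamma$ and $a=\xi=\kappa$. With $O(\log 2t)$ uses we encode a contraction $\widetilde W$ satisfying $\|\widetilde W-W\|\le4\kappa$. The selector returns the index register if the final projection of this encoding succeeds, and $\bot$ otherwise. Replacing $W$ by $\widetilde W$ changes each probability in (C) and (S) by at most $8\kappa$. Both errors are therefore at most $24\kappa<1/100$. ∎

### B. Amplification by Symmetrization

**Lemma 2.** Let $S,S'$ be disjoint sets of at least $k$ cells each, and let $\phi$ be symmetric on $S\cup S'$. Let $E_i\ge0$ act outside $S\cup S'$, with $\sum_iE_i\le I$. Then for $a>0$,

$$\sum_i\langle\phi|E_i\otimes[z_i^S-z_i^{S'}\ge a]|\phi\rangle\le e^{-ka^2/2}\|\phi\|^2.$$

*Proof.* By symmetry, each projector may be replaced by its average over permutations of $S\cup S'$. This average is a function of $Z_i^{S\cup S'}$. Its value is the probability that a random split of a fixed binary population has means differing by at least $a$ in the stated direction. In that event, the mean of the smaller part deviates from the population mean by at least $a/2$, in a fixed direction. Fact 1 bounds the averaged projector by $e^{-ka^2/2}I$. Now sum against the $E_i$. ∎

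**Lemma 3.** Suppose $1\le g\le g'$ and $n+2g\le2b$, and put $x=g^4/b^3$. Given an $(r,g,\tau,\eta)$-good selector on $n$ cells making $q$ calls, we can construct an $(r-g,\,g',\,\tau+g/b,\,\eta')$-good selector on $n+2g$ cells making $3(q+g)$ calls, where

$$\eta'=\max\{16\eta^3+8e^{-x/8},\ 12e^{-x/64}\}.$$

*Proof.* Call the $n'=n+2g$ cells the *pool*. Note that $g\le b$, so $x\le g^3/b^2$.

*Step 1: verify and symmetrize.* Run the given selector on $n$ cells. Test its output $i$ on a set $G$ of $g$ other cells, and replace it by $\bot$ unless $z_i^G\le\tau$. The remaining $g$ cells are *free*. The resulting effects are

$$N_i=E_i\otimes[z_i^G\le\tau],\qquad R_0=I-\sum_iN_i=R+\sum_iE_i\otimes[z_i^G>\tau].\tag{6}$$

For a permutation $\pi$ of the pool, let $N_i^\pi$ and $R_0^\pi$ be the permuted effects, and let $S_\pi$ be their free set. Prepare a uniform superposition over $\pi$ in the workspace, and permute the cells accordingly before running the circuit. This gives a selector with effects

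$$\bar N_i=\mathbb E_\pi N_i^\pi,\qquad\bar R=\mathbb E_\pi R_0^\pi .$$

These operators commute with all permutations of the pool.

*Step 2: amplify.* Let $U$ be the circuit just described. Let $P_0$ project onto the initial state of its workspace, and let $P$ project onto outputs other than $\bot$. With $\omega=e^{\pi\sqrt{-1}/3}$, Grover's step [15] is

$$U'=U\big(I+(\omega-1)P_0\big)U^*\big(I+(\omega-1)P\big)U.$$

Write $Y=PU|0\rangle$, so that $Y^*Y=I-\bar R$. Expanding, and using $\omega-1=\omega^2$ and $\omega^3=-1$, gives

$$PU'|0\rangle=Y\big((2\omega-1)I+(\omega-1)^2Y^*Y\big)=\omega^2\,Y(I+\bar\omega\bar R).$$

With $C=I+\bar\omega\bar R$, the new effects are therefore

$$E_i'=C^*\bar N_iC,\qquad R'=I-(I-\bar R)(I+\bar R+\bar R^2)=\bar R^{\,3}.$$

*Step 3: condition (C).* Fix $i$. We first show that $\bar R$ seldom increases $Z_i$ by much:

$$\big\|[Z_i>r]\,\bar R\,[Z_i\le r-g]\big\|\le2e^{-x/16}.\tag{7}$$

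Take unit vectors $\chi$ and $\phi$ in the ranges of the left and right projectors. Put $P_\pi=[z_i^{S_\pi}\ge(r-g/2)/n']$. This projector commutes with $R_0^\pi$, which does not act on $S_\pi$. Hence

$$|\langle\chi|R_0^\pi|\phi\rangle|\le\|P_\pi\phi\|+\|(I-P_\pi)\chi\|.$$

The set $S_\pi$ is a uniformly random set of $g$ cells. By Fact 1, each squared norm on the right has expectation at most $\exp(-2g(g/2n')^2)\le e^{-x/8}$. Jensen's inequality proves (7).

Let $\mathcal K$ be the space of symmetric vectors in the range of $[Z_i\le r]$. Such a vector is also symmetric on every subset of the pool, and has at most $r$ failures there. By (6) and goodness, the compression of $\bar R$ to $\mathcal K$ has norm at most $2\eta$.

Now let $\phi$ be a symmetric unit vector in the range of $[Z_i\le r-g]$. The vector $\bar R\phi$ is symmetric. It is therefore the sum of a vector in $\mathcal K$ of norm at most $2\eta$ and, by (7), a vector of norm at most $2e^{-x/16}$. Thus

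$$\langle\phi|R'|\phi\rangle=\|\bar R^{1/2}\bar R\phi\|^2\le\big((2\eta)^{3/2}+2e^{-x/16}\big)^2\le16\eta^3+8e^{-x/8}.$$

*Step 4: condition (S).* Let $H$ be a set of $g'$ further cells, and let $\phi$ be a unit vector symmetric on the pool together with $H$. Put

$$X^\pi=\sum_iN_i^\pi\otimes[z_i^H>\tau+g/b],\qquad\xi=C\phi,\qquad\xi_\sigma=(I+\bar\omega R_0^\sigma)\phi ,$$

where $\sigma$ is a second, independent permutation of the pool. Both vectors have norm at most $2$. The vector $\xi$ is symmetric on the pool, while $\xi_\sigma$ is symmetric on $S_\sigma\cup H$. Since $\xi=\mathbb E_\sigma\xi_\sigma$, the quantity to be bounded is

$$\mathbb E_\pi\langle\xi|X^\pi|\xi\rangle=\mathbb E_{\pi,\sigma}\langle\xi|X^\pi|\xi_\sigma\rangle .\tag{8}$$

Let $K=S_\pi\cap S_\sigma$. Its size is hypergeometric with mean $g^2/n'\ge g^2/(2b)$. By Fact 1, $|K|\ge g^2/(4b)$ except with probability $e^{-x/8}$.

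Fix $\pi,\sigma$ for which $K$ is this large. Write $X^\pi=X_1+X_2$, where $X_1$ is obtained by multiplying the $i$th term by $[z_i^K>\tau+g/(2b)]$, and $X_2$ by multiplying it by the complementary projector. Since $X^\pi$ does not act on $K$, we have $0\le X_1,X_2\le I$.

Let $G_\pi$ be the verification set of $N_i^\pi$. The $i$th term of $X_1$ requires $z_i^K-z_i^{G_\pi}\ge g/(2b)$, and $\xi$ is symmetric on $K\cup G_\pi$. The $i$th term of $X_2$ requires $z_i^H-z_i^K\ge g/(2b)$, and $\xi_\sigma$ is symmetric on $K\cup H$. The permuted $E_i$ act outside all three sets. Lemma 2 gives

$$\langle\xi|X_1|\xi\rangle\le4e^{-x/32},\qquad\langle\xi_\sigma|X_2|\xi_\sigma\rangle\le4e^{-x/32}.$$

By Cauchy–Schwarz, $|\langle\xi|X^\pi|\xi_\sigma\rangle|\le8e^{-x/64}$. For the remaining pairs $\pi,\sigma$ we use the bound $4$. So (8) is at most $8e^{-x/64}+4e^{-x/8}\le12e^{-x/64}$. ∎

Lemma 3 involves no union bound over predictors. This is why its early applications need only a small number of fresh cells.

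**Proposition 1.** For $0<\beta\le1/2$ there is a selector on $O(\log(m/\beta))$ cells, making $O(\sqrt t\log^6(m/\beta))$ calls, with the following properties. Suppose the cells are independent copies of one state, and let $p_i$ be the probability that $i$ fails on a cell.

(i) It returns an index with $p_i\ge1/2$ with probability at most $\beta/2$.

(ii) If some $p_i\le\kappa/8$, it returns $\bot$ with probability at most $\beta/2$.

*Proof.* Take $b=\lceil C_0\ln(m/\beta)\rceil$, with $C_0$ a sufficiently large constant. Define

$$g_0=\lceil(700b^3)^{1/4}\rceil,\qquad g_{k+1}=\lfloor6g_k/5\rfloor,\qquad x_k=g_k^4/b^3,\qquad\eta_k=e^{-x_k/200}.$$

For large $b$ we have $700\le x_0\le800$ and $10\le g_0\le\kappa b/22$. Also $1.1g_k\le g_{k+1}\le1.2g_k$. Let $k_*$ be the last index with $g_{k_*}\le\kappa b/22$. Then

$$g_{k_*}\ge\kappa b/27,\qquad\sum_{k\le k_*}g_k\le\kappa b/2,\qquad3^{k_*}\le b^3 .\tag{9}$$

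The last inequality follows from $1.1^{k_*}\le g_{k_*}/g_0\le b^{1/4}$.

Put $s_k=\sum_{k'<k}g_{k'}$. We claim that for each $k\le k_*$ there is a selector on $b+2s_k$ cells that is

$$(\kappa b-s_k,\ g_k,\ 1/4+s_k/b,\ \eta_k)\text{-good}.$$

For $k=0$ this is Lemma 1, since $\eta_0\ge e^{-4}>1/100$. For the inductive step, (9) shows that Lemma 3 applies. The new error is at most $24e^{-3x_k/200}$. Since $x_k\ge700$ and $x_{k+1}\le2.08x_k$, this is at most $\eta_{k+1}$.

Take the selector at level $k_*$ and append one last verification on $g_{k_*}$ cells, as in (6). It uses at most $2b$ cells. Its threshold is at most $1/3$, and its parameter $r$ is at least $\kappa b/2$.

The last verification cells are independent of the index being verified. By Fact 1, an index with $p_i\ge1/2$ passes with probability at most $e^{-g_{k_*}/18}$. This bounds the probability in (i).

For (ii), attach a purifying system to each cell. The circuit does not act on these systems, and Lemmas 1–3 hold for the enlarged cells. The input is now a symmetric vector $\psi^{\otimes n}$ with $n\le2b$. If $p_i\le\kappa/8$, then $Z_i$ has mean at most $\kappa b/4$. By Fact 1, the component of the input with $Z_i>\kappa b/2$ has squared norm at most $e^{-\kappa^2b/16}$. The other component is symmetric, so on it the effect of $\bot$ has expectation at most $2\eta_{k_*}$. Hence

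$$\Pr[\bot]\le4\eta_{k_*}+2e^{-\kappa^2b/16}.$$

By (9), $x_{k_*}\ge(\kappa/27)^4b$. Both error probabilities are thus at most $6e^{-cb}$ for a universal $c>0$, and this is at most $\beta/2$ for large $C_0$. The number of calls is $3^{k_*}\cdot O(b\sqrt t\log^2 2t)=O(\sqrt t\,b^6)$. ∎

## IV. FINITE MEASUREMENT CLASSES ARE LEARNABLE AT THE CLASSICAL RATE

It remains to build the tests and to search for the right risk threshold.

**Lemma 4.** Let $0\le a<a+\gamma\le1$. There is a test family whose cell holds $O(\gamma^{-2})$ samples and a workspace, such that

$$\ell_i\le a\ \Rightarrow\ p_i\le\kappa/8,\qquad\ell_i\ge a+\gamma\ \Rightarrow\ p_i\ge1/2 .$$

A call costs $O(\gamma^{-2})$ queries. For the singleton partition, there is such a family in which a call costs $O(\gamma^{-1})$ queries.

*Proof.* Let the cell hold $k=\lceil C_1\gamma^{-2}\rceil$ samples, with $C_1$ a large constant. Let $Q_j$ apply $U_j$ to each feature. Let $J_i$ project onto the outcomes $z_s$ and labels $y_s$ for which

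$$\frac1k\sum_{s=1}^k\sum_{\hat y}\alpha_i(\hat y|z_s)\,l(y_s,\hat y)>a+\gamma/2 .$$

The left side is a mean of independent $[0,1]$-valued variables with expectation $\ell_i$. Fact 1 proves the first claim.

For the singleton partition, follow $U_i$ by a rotation that raises a flag with probability $l(y,\hat y)$. Copy the flag to a fresh qubit, and undo the rotation and $U_i$. Projecting the copied flag onto "raised" and the rest of the workspace onto $|0\rangle$ gives $L_i$. So, after flipping the copied flag, two queries encode $L_i$.

Choosing the sample in uniform superposition encodes $A_i=\frac1k\sum_sL_i^{(s)}$. One more control qubit, with a rotation that encodes the scalar, gives $A_i'=(A_i-(a+\gamma/2)I)/2$. Both still cost $O(1)$ queries. Let $p$ be the polynomial of Fact 2(c) with gap $\gamma/8$ and error $\kappa/32$. By Fact 2(a), $O(\gamma^{-1})$ queries encode

$$B_i=\big(I-p(A_i')\big)/2.$$

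All of this can be controlled on $i$. Let $Q_i$ be this circuit, and declare failure when its final projection does not succeed. Then $1-p_i=\mathrm{tr}(B_i^2\rho^{\otimes k})$.

We have $B_i^2\ge1-\kappa/32$ where $A_i\le a+\gamma/4$, and $B_i^2\le\kappa$ where $A_i\ge a+3\gamma/4$. In the state $\rho^{\otimes k}$, the spectral distribution of $A_i$ is that of a mean of $k$ independent $[0,1]$-valued variables with expectation $\ell_i$. Fact 1 finishes the proof. ∎

**Algorithm 1: Stable selection with threshold search**

**Input:** Query access to $\mathcal C$, parameters $\epsilon,\delta$, and training samples.

**Output:** The index of a predictor.

1. Set $\lambda=0$, $w=1$, $\hat\imath=1$ and $S=\lceil\log_{3/2}(1/\epsilon)\rceil$.
2. For $s=1$ to $S$:
   - Form the tests of Lemma 4 with $a=\lambda+w/3$ and $\gamma=w/3$.
   - Run the selector of Proposition 1 on fresh cells, with $\beta=\delta\,2^{s-S-1}$.
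   - If it returns an index, store it in $\hat\imath$. Otherwise set $\lambda\leftarrow\lambda+w/3$.
   - Set $w\leftarrow2w/3$.
3. Return $\hat\imath$.

**Theorem 1.** Let $\mathcal C$ be a class of $m\ge2$ measurements, with a loss in $[0,1]$ and a compatible partition into $t$ blocks, accessed as in Defn 2. For $\epsilon,\delta\in(0,1/2]$, Algorithm 1 $(\epsilon,\delta)$-learns $\mathcal C$ using

$$O\!\left(\frac{\log(m/\delta)}{\epsilon^2}\right)\ \text{samples}\qquad\text{and}\qquad O\!\left(\frac{\sqrt t\,\log^6(m/\delta)}{\epsilon^2}\right)\ \text{queries}.$$

With the singleton partition, it obeys the same sample bound and makes $O(\epsilon^{-1}\sqrt m\log^6(m/\delta))$ queries.

*Proof.* The values of $\beta$ sum to less than $\delta$. By Proposition 1 and Lemma 4, with probability at least $1-\delta$ the following holds at every stage: a returned index has risk less than $a+\gamma$, and $\bot$ is returned only if $\min_i\ell_i>a$.

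On this event the algorithm maintains

$$\lambda\le\min_i\ell_i\le\ell_{\hat\imath}\le\lambda+w.$$

Indeed, this holds initially. A returned index has risk less than $\lambda+2w/3$, which is the new value of $\lambda+w$. If $\bot$ is returned, the new $\lambda$ equals $a<\min_i\ell_i$, and $\lambda+w$ is unchanged. At the end $w\le\epsilon$, which proves correctness.

At stage $s=S-j$ we have $\gamma^{-1}\le3\epsilon^{-1}(2/3)^j$ and $\log(m/\beta)=O(\log(m/\delta)+j)$. The number of samples is therefore

$$O\Big(\epsilon^{-2}\sum_{j\ge0}(4/9)^j\big(\log(m/\delta)+j\big)\Big)=O\big(\epsilon^{-2}\log(m/\delta)\big).$$

The same stage makes $O(\sqrt t\,(\log(m/\delta)+j)^6)$ calls. Each costs $O(\gamma^{-2})$ queries, or $O(\gamma^{-1})$ for the singleton partition. Summing over $j$ gives both query bounds. ∎

**Theorem 2.** Let $0<\epsilon,\delta<1/64$.

(i) For every $m\ge2$, some class of $m$ measurements requires $\Omega(\epsilon^{-2}\log(m/\delta))$ samples, however many queries are allowed.

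(ii) Let $t\ge3$. An algorithm that $(\epsilon,\delta)$-learns every class given by queries to $t$ singleton blocks must make $\Omega(\sqrt t/\epsilon)$ queries in the worst case, however many samples are allowed.

*Proof.* (i) Take all binary functions on $\lfloor\log_2m\rfloor$ orthogonal feature states, with the 0–1 loss, repeating entries to reach $m$. The samples are diagonal in a fixed basis, so a quantum learner is a randomized classical learner. The classical agnostic lower bound for VC dimension $d\ge1$ is $\Omega(\epsilon^{-2}(d+\log(1/\delta)))$ [21, Thm. 5.2].

(ii) We use the hybrid argument of [22]. Let the feature be trivial, the label always $1$, and the loss 0–1. In the reference class, every $U_i$ rotates the outcome qubit by the angle $\pi/4$, so every risk is $1/2$. In class $j$, the angle of $U_j$ alone is increased by $\varphi=\frac12\arcsin(4\epsilon)\le\pi\epsilon$. Predictor $j$ then has risk $1/2-2\epsilon$, so it must be returned with probability at least $2/3$. The samples are the same in all these classes.

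Purify an algorithm that makes $q$ queries. Let $\psi_0$ and $\psi_j$ be its final states for the reference class and for class $j$. Let $a_{j,k}$ be the norm of the component that queries $j$ at step $k$ of the reference run. Then $\|\psi_j-\psi_0\|\le\varphi\sum_ka_{j,k}$ and $\sum_ja_{j,k}^2\le1$. By Cauchy–Schwarz,

$$\sum_j\|\psi_j-\psi_0\|^2\le\varphi^2q^2.$$

At least $t-2$ indices are returned with probability at most $1/3$ in the reference run. For each of them $\|\psi_j-\psi_0\|\ge1/3$. Hence $q\ge\sqrt{t-2}/(3\pi\epsilon)$. ∎

**Remark 2.** For the singleton partition, the operations between queries are controlled swaps, counters, reflections, preparations of uniform superpositions, and controlled rotations. If a sample and the workspace of a query occupy $v$ qubits, the circuit has $\sqrt m\cdot\mathrm{poly}(1/\epsilon,\log(m/\delta),|\mathcal Y|,v)$ further one- and two-qubit gates. For larger blocks, Step 5 of Lemma 1 also processes all predictors of a block, and Thm. 1 counts only samples and queries. We do not claim that the factor $\epsilon^{-2}$ in that query bound, or the exponent $6$, is optimal.
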